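\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Gb}{G_{\mathrm{bip}}(n,p)}
\newcommand{\ac}{\alpha_{\mathrm{COMP}}}
\newcommand{\as}{\alpha_{\mathrm{STAT}}}
\newcommand{\cmin}{c_{\min}}
\newcommand{\cmax}{c_{\max}}

\title{The Price of the Arrival Order for\\ Online Balanced Independent Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the vertex arrival order affects the online search for large $\gamma$-balanced independent sets in the random bipartite graph $\Gb$, for constant $p\in(0,1)$ and $\gamma\in(0,\frac12]$. Dhawan, K{\i}z{\i}lda\u{g} and Maitra showed that the order is irrelevant below the online threshold $\ac=\gamma^{-1}\log_b n$, where $b=1/(1-p)$. They also showed that, under a favorable order, algorithms that query future edges can exceed this threshold. Such an algorithm has \emph{budget} $c$ if at most $c\log_b^2 n$ of the queried pairs lie inside its output. Its other queries and its running time are unrestricted.

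For every fixed $0<\epsilon<\gamma/(1-\gamma)$ and \emph{every} arrival order, we determine the critical budget for reaching size $(1+\epsilon)\ac$. With $\eta=(1+\epsilon)(1-\gamma)/\gamma-1$, it ranges from $\cmin=(\sqrt\epsilon+\sqrt\eta)^2$ to $\cmax=(1+\epsilon)(1+\eta)$, the cost of solving the instance offline. Moving $O(\log n)$ vertices can take an order from one extreme to the other.

We then show that advance knowledge of the order is worth exactly one bit. For each budget there are two deterministic algorithms, neither knowing the order, such that one of them succeeds with high probability on any order whose critical budget is smaller by a fixed margin. On the other hand, there are two orders with critical budget $\cmin$ such that no algorithm that does not know the order, with any fixed budget below $\cmax$, succeeds on each with probability above $\frac12+o(1)$. Finally, for the best and the worst orders, we find the exact exponent of the optimal success probability at every positive subcritical budget.
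\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

This paper concerns the role of the arrival order in online algorithms for balanced independent sets in dense random bipartite graphs. The background is a problem of Karp~\cite{Karp}. For constant $p$ and $b=1/(1-p)$, the random graph $G(n,p)$ has independence number about $2\log_b n$ with high probability (whp)~\cite{BE,GM}. The greedy algorithm stops at about $\log_b n$~\cite{GM}, and no polynomial-time algorithm is known to improve on it by a constant factor. Greedy is \emph{online}: it sees the vertices one at a time and decides on each immediately. Gamarnik, K{\i}z{\i}lda\u{g} and Warnke~\cite{GKW} proved that it is asymptotically optimal among online algorithms.

\paragraph{Future Queries} The same work measures how far from online an algorithm must be in order to do better. The algorithm may query pairs involving vertices that have not yet arrived, and it has \emph{budget} $c$ if at most $c\log_b^2n$ of these pairs end up inside its output. To reach size $(1+\epsilon)\log_b n$ with $0<\epsilon<1$, budget $\epsilon^2/8$ is too small and budget $3\epsilon$ is enough~\cite{GKW}. In $G(n,p)$ all fixed arrival orders are equivalent by symmetry. In a bipartite graph they are not, since the two sides can be interleaved in many ways.

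\subsection{Arrival Orders in Random Bipartite Graphs}

The graph $\Gb$ has sides $L$ and $R$ of size $n$, and contains each pair in $L\times R$ as an edge independently with probability $p$. Each side is itself independent, so one asks for independent sets that use both sides.

\begin{definition}[\cite{PW,DKM}]
For $\gamma\in(0,\frac12]$, a set $I\subseteq L\cup R$ is \emph{$\gamma$-balanced} if one of $|I\cap L|$ and $|I\cap R|$ differs from $\gamma|I|$ by less than $1$.
\end{definition}

Dhawan, K{\i}z{\i}lda\u{g} and Maitra~\cite{DKM} identified, for constant $p$, the thresholds
\[
\as=\frac{\log_b n}{\gamma(1-\gamma)}\qquad\text{and}\qquad \ac=\frac{\log_b n}{\gamma}.
\]
The first is the asymptotic size of the largest $\gamma$-balanced independent set. The second is the best size that an online algorithm can reach without future queries. A single algorithm reaches $(1-\epsilon)\ac$ under every arrival order.

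They also gave an algorithm with future queries that reaches $(1+\epsilon)\ac$, but it needs some control over the order. To explain this, they observe that if all of $L$ arrives first, then the $(1+\epsilon)\log_b n$ or more vertices taken from $L$ are unlikely to have a common non-neighbor~\cite[Section~3.3]{DKM}. That calculation applies to vertices chosen independently of the edges, and it does not cover vertices chosen after future queries. Indeed, with a large enough budget one can solve the instance offline in the first round, whatever the order. A bad order therefore makes the task more expensive without making it impossible. This leads to our question.

\begin{question}\label{q}
What budget is needed to exceed $\ac$ under a given arrival order? How much must the algorithm know about the order in advance?
\end{question}

\subsection{Summary of Main Results}

Throughout, $p\in(0,1)$, $\gamma\in(0,\frac12]$ and $0<\epsilon<\gamma/(1-\gamma)$ are constants. The last condition says that $(1+\epsilon)\ac$ lies strictly between the two thresholds. An algorithm \emph{succeeds} if it outputs a $\gamma$-balanced independent set of size at least $(1+\epsilon)\ac$. Running time is unrestricted; our algorithms take time $n^{O(\log n)}$. Put
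\begin{equation}\label{eq:params}
\ell=\log_b n,\qquad x=1+\epsilon,\qquad y=(1+\epsilon)\frac{1-\gamma}{\gamma},\qquad \eta=y-1,\qquad D=\epsilon\eta .
\end{equation}
The desired set has about $x\ell$ vertices on one side and $y\ell$ on the other. We have $\epsilon\le\eta$, and the condition on $\epsilon$ is equivalent to $D<1$. Define
\begin{equation}\label{eq:cminmax}
\cmax=xy,\qquad \cmin=xy-(1-\sqrt D)^2=(\sqrt\epsilon+\sqrt\eta)^2 .
\end{equation}

\begin{theorem}[Informal, see Theorem~\ref{thm:price}]
Every arrival order $\pi$ has an explicit price $c(\pi)\in[\cmin,\cmax]$. For any fixed $\delta>0$, an algorithm that knows $\pi$ can succeed whp with budget $c(\pi)+\delta$. With budget $c(\pi)-\delta$, every algorithm succeeds on $\pi$ with probability $\exp(-\Omega(\log^2n))$.
\end{theorem}

The order that alternates between the sides has price $\cmin$, and so does a uniformly random order whp. The order that lists all of $L$ first has price $\cmax$, so there nothing is asymptotically cheaper than working offline. Moving just $(1-\sqrt D)\log_b n$ vertices of $R$ to the front of that order lowers its price all the way to $\cmin$. In contrast, moving $n^{\beta}$ vertices of $L$ to the back has no effect unless $\beta>\epsilon(1-\gamma)/\gamma$. See Proposition~\ref{prop:examples}.

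The price depends on the order at both logarithmic and polynomial scales. Nevertheless, one bit about the order is all that an algorithm needs, and it does need that bit. Call an algorithm \emph{oblivious} if it learns the order only as the vertices arrive.

\begin{theorem}[Informal, see Theorem~\ref{thm:bit}]
For every budget $c$ and fixed $\delta>0$, there are two deterministic oblivious algorithms with budget $c$ such that, on each order of price at most $c-\delta$, one of them succeeds whp. Conversely, there are two orders of price $\cmin$ such that no oblivious algorithm with a fixed budget $c<\cmax$ succeeds on each with probability above $\frac12+o(1)$.
\end{theorem}

Our last result describes what an insufficient budget can still buy.

\begin{theorem}[Informal, see Theorem~\ref{thm:exponent}]
Fix $0<c<\cmin$. If the algorithm may choose the order adaptively, its optimal success probability with budget $c$ is $b^{-(D-g(c)+o(1))\ell^2}$, where
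\begin{equation}\label{eq:g}
g(c)=\begin{cases} c^2/16, & c\le 4\epsilon,\\ \epsilon(\sqrt c-\sqrt\epsilon)^2, & 4\epsilon\le c\le \cmin.\end{cases}
\end{equation}
For fixed $0<c<\cmax$, the optimal success probability under the worst order, known in advance, is $b^{-(\frac{\epsilon}{1+\epsilon}(\cmax-c)+o(1))\ell^2}$.
\end{theorem}

In particular, $\cmin$ is the critical budget in the model of~\cite{DKM}, where the algorithm selects the vertices. That paper gives no lower bound on the budget. Its authors suggest, on the basis of their algorithm, that for $\gamma<\frac12$ the budget cannot tend to zero with $\epsilon$. Our results prove this, and the limit is $(1-2\gamma)/\gamma$. Their upper bound turns out to be optimal at $\gamma=\frac12$, but not in general: at $\gamma=\frac13$ it tends to $15/8$ as $\epsilon\to0$, whereas $\cmin\to1$.

\subsection{Proof Overview}

Say that a set with $u\ell$ vertices in $L$ and $v\ell$ vertices in $R$ has \emph{shape} $(u,v)$. Suppose that an algorithm builds an independent set of this shape without future queries, and then completes it by exhaustive search among the vertices still to come. Its cost is $xy-uv$. At each time $t$ there is a convex region $K_t$ of shapes that can typically be completed, and this region shrinks as vertices arrive. The price is determined by the largest product $uv$ for which enough vertices arrive before $(u,v)$ leaves $K_t$.

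\paragraph{Achievability result} An algorithm can accept vertices of one side freely, but it must then screen polynomially many vertices of the other side. Our two algorithms differ in which side is accepted freely. Each holds as few vertices of that side as the current region allows, and we show that this rule never falls materially behind. The same trigger time starts the screening stage in both algorithms. The one bit of information is which side is the first to use up half of its remaining vertices after that time.

\paragraph{Impossibility result} We prove that a successful algorithm with budget $c$ must, at some time $t$, hold a set with shape in $K_t$ and $uv\ge xy-c-o(1)$ (Proposition~\ref{prop:commit}). This gives the lower bound on the price. It also shows that an oblivious algorithm must commit to a side before it can know which side is the right one.

As in~\cite{GKW,DKM}, we run the algorithm on many graphs that agree on everything revealed up to time $t$. With future queries, the outputs may overlap in vertices that arrive later. We account for these overlaps pair by pair. A pair revealed by time $t$ has to be a non-edge only once, while any other pair has to be a non-edge separately in each graph whose output contains it. The resulting estimate (Proposition~\ref{prop:key}) is precise enough to give the exact success exponents.

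\subsection{Open Problems}

\paragraph{Success Exponents for All Orders} We find the critical budget for every order, but the success exponent only for the best and the worst. Is there a usable formula for the orders in between?

\paragraph{Multipartite Hypergraphs} Online thresholds for dense $r$-partite hypergraphs are determined in~\cite{DDKMS}. How many oblivious algorithms are needed there to cover all the orders that a given budget can afford?

\paragraph{Sparse Graphs} Our proofs are for constant $p$. It would be interesting to find the price of an order in the sparse setting of~\cite{PW}.

\section{Online Algorithms and OGP: Prior Work}

The Overlap Gap Property (OGP) method of Gamarnik and Sudan~\cite{GS} rules out algorithms by showing that they would produce tuples of solutions that do not exist. Rahman and Vir\'ag~\cite{RV} and Wein~\cite{Wein} used tuples of many independent sets to obtain sharp bounds in sparse random graphs. We borrow from~\cite{Wein} the device of counting each set by its intersection with the union of its predecessors. Perkins and Wang~\cite{PW} treated balanced independent sets in sparse bipartite graphs.

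\paragraph{OGP for Online Algorithms} The method was first applied to online algorithms in~\cite{GKPX}, for discrepancy minimization. The version for random graphs is due to~\cite{GKW}. It has since been used for bipartite graphs~\cite{DKM} and hypergraphs~\cite{DDKMS}, and online barriers are also known for common induced subgraphs~\cite{GRS} and induced matchings~\cite{DKMMW}. The correlated graphs in Section~\ref{sec:key}, the use of Jensen's inequality, and the idea of stopping when the output reaches a critical size all come from~\cite{GKW,DKM}. What we add to that argument is the exact accounting of queried pairs and its dependence on the order.

\paragraph{Queries and Advice} A greedy phase followed by exhaustive search is the basis of the algorithms with future queries in~\cite{GKW,DKM}. It appears earlier in~\cite{FGNRT}, in a different model that charges for all queries and allows decisions to be deferred. Our algorithms end in the same way; their new feature is how they start under an unknown order. Trading one bit of advice for one random bit is a familiar theme in competitive analysis, see for instance~\cite{BKKR}. We are not aware of earlier quantitative results on Question~\ref{q}.

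\section{Main Results}

We keep the notation~\eqref{eq:params} and~\eqref{eq:cminmax}, and assume that $n$ is large. Implicit constants may depend on $p,\gamma,\epsilon$ and on any parameter declared fixed, but never on the order or the algorithm. A \emph{pair} always means an element of $L\times R$. We call the vertices of $L$ \emph{left} and those of $R$ \emph{right}, and write $z_+=\max\{z,0\}$.

\subsection{Algorithmic Setting}

An \emph{arrival order} is a bijection $\pi:[2n]\to L\cup R$. Let $L_t$ and $R_t$ be the sets of left and right vertices among $\pi(1),\dots,\pi(t)$.

\begin{definition}\label{def:alg}
An \emph{online algorithm with future queries} has a random seed independent of $G\sim\Gb$, and starts with $I_0=\varnothing$. In round $t\in[2n]$:
\begin{enumerate}
\item The vertex $\pi(t)$ arrives, and the status of each pair joining it to an earlier vertex is revealed.
\item The algorithm chooses a set $S_t$ of pairs, whose status is revealed.
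\item The algorithm accepts $\pi(t)$, setting $I_t=I_{t-1}\cup\{\pi(t)\}$, or rejects it, setting $I_t=I_{t-1}$.
\end{enumerate}
Its output is $I_{2n}$. It has \emph{budget} $c$ if, on every run, at most $c\ell^2$ pairs of $\bigcup_tS_t$ lie inside $I_{2n}$.
\end{definition}

Unless we say otherwise, the order is fixed independently of the graph and the seed, and the algorithm may depend on it. An \emph{oblivious} algorithm learns $\pi(t)$ only in round $t$. A \emph{self-scheduling} algorithm chooses $\pi(t)$ itself, using the information revealed so far. The last model is that of~\cite{DKM}, and it contains every fixed order as a special case.

\subsection{The Price of an Order}

For $\lambda,\rho\in[0,1]$, define
\begin{align}
E(\lambda,\rho)&=\min\{(x-\rho)(y-\lambda),\ (y-\rho)(x-\lambda)\}\ \ge D,\label{eq:E}\\
K(\lambda,\rho)&=\{(u,v)\in[0,\rho]\times[0,\lambda]:\ (\rho-u)(\lambda-v)\ge E(\lambda,\rho)\}.\label{eq:K}
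\end{align}
Informally, these are the shapes that can be completed when $n^\lambda$ left and $n^\rho$ right vertices remain. The set $K(\lambda,\rho)$ is compact and convex, is closed downward in $[0,\infty)^2$, and grows with $\lambda$ and $\rho$. It is empty if $\lambda\rho=0$. Given an order, put
\[
\lambda_t=\min\{1,\log_n(1+2|L\setminus L_t|)\},\qquad \rho_t=\min\{1,\log_n(1+2|R\setminus R_t|)\},\qquad K_t=K(\lambda_t,\rho_t).
\]
These definitions give
\begin{equation}\label{eq:pool}
\tfrac12(n^{\lambda_t}-1)\le|L\setminus L_t|\le n^{\lambda_t},\qquad\text{and}\qquad \lambda_t=1\ \text{ whenever } |L_t|\le n/2,
\end{equation}
and likewise for $R$ and $\rho_t$.

\begin{definition}\label{def:price}
A point $(u,v)$ is \emph{available} at time $t$ if $u\ell\le|L_t|$ and $v\ell\le|R_t|$. The \emph{price} of $\pi$ is $c(\pi)=xy-M(\pi)$, where
\[
M(\pi)=\max\{uv:\ 0\le t\le 2n,\ (u,v)\in K_t\text{ is available at time }t\}.
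\]
\end{definition}

The maximum is over a nonempty set, because $D<1$ gives $(0,0)\in K_0$.

\begin{theorem}\label{thm:price}
Fix $\delta>0$. The following hold for every arrival order $\pi$.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} Some deterministic algorithm with budget $c(\pi)+\delta$ succeeds on $\pi$ with probability at least $1-\exp(-n^{\Omega(1)})$.
\item\label{P2} Every algorithm with budget $c\le c(\pi)-\delta$ succeeds on $\pi$ with probability $\exp(-\Omega(\log^2 n))$.
\end{enumerate}
\end{theorem}

The price is easy to evaluate. Part (b) below shows that every value in $[\cmin,\cmax]$ occurs as a limit.

\begin{proposition}\label{prop:examples}
Every order satisfies $\cmin\le c(\pi)\le\cmax$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item If $|L_t|,|R_t|\in[\ell,n/2]$ for some $t$, then $c(\pi)=\cmin$.
\item Fix $\theta\in[0,1-\sqrt D]$. If $\pi$ lists $\lfloor\theta\ell\rfloor$ right vertices, then $L$, then the rest of $R$, then
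\[c(\pi)=\cmax-\theta\Bigl(1-\frac{D}{1-\theta}\Bigr)+o(1).\]
\item Fix $\beta\in(0,1)$. If $\pi$ lists all but $\lceil n^\beta\rceil$ left vertices, then $R$, then the rest of $L$, then
\[c(\pi)=\cmax-\bigl(\sqrt\beta-\sqrt{\epsilon(y-\beta)}\bigr)_+^2+o(1).\]
\end{enumerate}
\end{proposition}

\begin{proof}
By Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
\sqrt{uv}+\sqrt{(\rho-u)(\lambda-v)}\le\sqrt{\lambda\rho}\qquad\text{on }[0,\rho]\times[0,\lambda],
\end{equation}
with equality when $\lambda u=\rho v$. So $K(\lambda,\rho)$ is nonempty exactly when $\lambda\rho\ge E(\lambda,\rho)$, and the maximum of $uv$ on it is then $(\sqrt{\lambda\rho}-\sqrt{E(\lambda,\rho)})^2$. Since $K_t\subseteq K(1,1)$, this gives the general bounds and (a).

In (b), $K_t$ is empty once $L$ is exhausted. Hence $M(\pi)$ is the maximum of $uv$ over $K(1,1)$ subject to $v\le\lfloor\theta\ell\rfloor/\ell$. The claim follows since $v(1-D/(1-v))$ increases on $[0,1-\sqrt D]$.

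In (c), only the times during the block $R$ can give $uv>0$. There $\lambda_t=\beta+o(1)$ is constant, and all of $K(\lambda_t,1)$ is available after $\lceil\ell\rceil$ right arrivals. Finally, $E(\lambda,1)=\epsilon(y-\lambda)$.
\end{proof}

\subsection{Oblivious Algorithms}

Let $\pi'$ and $\pi''$ begin with the same $\lceil\ell\rceil$ left and $\lceil\ell\rceil$ right vertices, in the same order. After this prefix, $\pi'$ lists the rest of $L$ and then the rest of $R$, while $\pi''$ lists the rest of $R$ and then the rest of $L$. Both orders have price $\cmin$, by Proposition~\ref{prop:examples}(a).

\begin{theorem}\label{thm:bit}
The following hold.
\begin{enumerate}[label=(O\arabic*)]
\item\label{O1} Fix $\delta>0$. For every $c\ge0$ there are deterministic oblivious algorithms $\A^L$ and $\A^R$ with budget $c$ such that, for every $\pi$ with $c(\pi)\le c-\delta$, at least one of them succeeds on $\pi$ with probability at least $1-\exp(-n^{\Omega(1)})$. The bound is uniform in $c$.
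\item\label{O2} Fix $c<\cmax$. For every oblivious algorithm with budget $c$, the success probabilities on $\pi'$ and on $\pi''$ sum to at most $1+\exp(-\Omega(\log^2n))$.
\end{enumerate}
\end{theorem}

Thus, for fixed $\cmin+\delta\le c<\cmax$, the best success probability that an oblivious algorithm with budget $c$ can guarantee on all orders of price at most $c-\delta$ is $\frac12+o(1)$. It is attained by choosing between $\A^L$ and $\A^R$ with a fair coin.

\subsection{Success Probabilities Below the Critical Budget}

Let $P_c(\pi)$ be the optimal success probability on $\pi$ with budget $c$. Let $P_c^*$ be the optimal success probability of a self-scheduling algorithm with budget $c$. Write $\pi_{\rm alt}$ for an order that alternates between the sides, and $\pi_{\rm seq}$ for one that lists $L$ and then $R$.

\begin{theorem}\label{thm:exponent}
With $g$ as in~\eqref{eq:g}, the following hold.
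\begin{enumerate}[label=(E\arabic*)]
\item\label{E1} For fixed $0<c<\cmin$, both $P_c^*$ and $P_c(\pi_{\rm alt})$ equal $b^{-(D-g(c)+o(1))\ell^2}$.
\item\label{E2} For fixed $0<c<\cmax$, both $\min_\pi P_c(\pi)$ and $P_c(\pi_{\rm seq})$ equal $b^{-(\frac{\epsilon}{1+\epsilon}(\cmax-c)+o(1))\ell^2}$.
\end{enumerate}
\end{theorem}

\section{Achievability Result: Proof of Theorems~\ref{thm:price}\ref{P1} and~\ref{thm:bit}\ref{O1}}\label{sec:ach}

Statement~\ref{P1} is the case $c=c(\pi)+\delta$ of~\ref{O1}, so it suffices to prove the latter. We may assume $\delta\le1$.

Let $k=\lceil(1+\epsilon)\ac\rceil$, $k_1=\lfloor\gamma k\rfloor$ and $k_2=k-k_1$, so that $k_1=x\ell+O(1)$ and $k_2=y\ell+O(1)$. An \emph{orientation} $(X,Y)$ is one of $(x,y)$ and $(y,x)$. A \emph{target set} of orientation $(x,y)$ has $k_1$ left and $k_2$ right vertices; for $(y,x)$ the sides are exchanged. Every target set is $\gamma$-balanced and has size $k$.

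Put $m=xy-c+\delta/2$ and $\kappa=\delta/4$. The case $m\le0$ is simple and is treated below, so suppose for now that $m>0$. Define
\[
Q_t=\{(u,v)\in[0,\infty)^2:\ uv\ge m,\ (u+\kappa,v+\kappa)\in K_t\}.
\]
These sets are compact and convex, lie in $[0,1]^2$, and decrease with $t$. When $Q_t\neq\varnothing$, let $a_t>0$ be the smallest first coordinate of a point of $Q_t$. Then $a_t$ is nondecreasing. Let $t_0$ be the first time $t$ at which $Q_t$ contains a point available at time $t$. An oblivious algorithm can compute $Q_t$ in round $t$ and can recognize $t_0$.

Let $N_L$ and $N_R$ be the numbers of left and right vertices that arrive after round $t_0$. Let $t_R$ be the round in which the $\lfloor N_R/2\rfloor$-th of these right vertices arrives, and define $t_L$ in the same way.

\paragraph{The Algorithm $\A^L$} To \emph{give up} means to reject all further vertices and make no further queries.
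\begin{enumerate}[label=\textbf{Stage \arabic*.},leftmargin=*]
\item In each round $t\le t_0$, accept $\pi(t)$ if and only if $\pi(t)\in L$ and $|I_{t-1}|<a_t\ell$. Give up if $Q_t$ becomes empty before $t_0$ is reached. At the end, put
\[A=I_{t_0},\qquad u^*=|A|/\ell,\qquad v^*=\lceil m\ell/u^*\rceil/\ell.\]
\item In each round $t_0<t\le t_R$, accept $\pi(t)$ if and only if it is a right vertex with no neighbor in $A$ and fewer than $v^*\ell$ right vertices have been accepted. Give up if fewer than $v^*\ell$ have been accepted at the end.
\item In round $t_R+1$, query all unrevealed pairs. Search for an independent target set consisting of $I_{t_R}$ and vertices that arrive after round $t_R$. If one exists, fix it and accept its remaining vertices as they arrive. Otherwise give up.
\end{enumerate}
The algorithm $\A^R$ is obtained by exchanging the two sides. Since $E(\lambda,\rho)=E(\rho,\lambda)$, it has the same times $t_0$, $t_L$ and $t_R$.

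The analysis rests on two lemmas. The first is deterministic.

\begin{lemma}\label{lem:one}
If $t_0$ exists, then $A\ne\varnothing$, and there is a time $s\le t_0$ such that
\[
(u^*+\kappa/2,\ v^*+\kappa/2)\in K_s,\qquad N_L\ge n^{\lambda_s}/3,\qquad N_R\ge n^{\rho_s}/3 .
\]
\end{lemma}

\begin{lemma}\label{lem:complete}
Fix $\kappa'\in(0,1]$. Let $\lambda,\rho\in[0,1]$, and let $(X,Y)$ be an orientation with $(X-\rho)(Y-\lambda)=E(\lambda,\rho)$. Let $J$ and $P$ be disjoint deterministic vertex sets. Suppose that $J$ has shape $(u,v)$ with $(u+\kappa',v+\kappa')\in K(\lambda,\rho)$, and that $|P\cap L|\ge n^\lambda/12$ and $|P\cap R|\ge n^\rho/12$. Then, with probability at least $1-\exp(-n^{\Omega(1)})$ over the pairs meeting $P$, there is a target set $I$ of orientation $(X,Y)$ such that $J\subseteq I\subseteq J\cup P$ and no edge inside $I$ meets $P$.
\end{lemma}

We first deduce the theorem, and then prove the lemmas in Sections~\ref{sec:one} and~\ref{sec:complete}.

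\begin{proof}[Proof of Theorem~\ref{thm:bit}\ref{O1}]
If $m\le0$, both algorithms query all pairs in round one and then accept an independent target set, if there is one. The cost is at most $k_1k_2\le c\ell^2$. Success follows from Lemma~\ref{lem:complete} with $J=\varnothing$, $P=L\cup R$, $\lambda=\rho=1$ and $\kappa'=1-\sqrt D$.

Let $m>0$. We first check the budget. No pair inside $I_{t_R}$ is queried, so a run that gives up costs nothing. Any other run costs at most
\[
k_1k_2-u^*v^*\ell^2\le(xy-m)\ell^2+O(\ell)\le c\ell^2 .
\]

Now suppose that $c(\pi)\le c-\delta$, that is, $M(\pi)\ge m+\delta/2$. Let $t$ and $(u,v)$ attain $M(\pi)$. Since $u,v\le1$, we have $u,v\ge\delta/2$ and $(u-\kappa)(v-\kappa)\ge uv-2\kappa\ge m$. So $(u-\kappa,v-\kappa)$ is an available point of $Q_t$, and $t_0$ exists.

By symmetry we may assume $t_R<t_L$. This implies that
\begin{equation}\label{eq:quarter}
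\text{at least $N_L/4$ left vertices arrive after round $t_R$.}
\end{equation}
We show that $\A^L$ succeeds whenever~\eqref{eq:quarter} holds. Take $s$ from Lemma~\ref{lem:one}. The set $A$ depends only on $\pi$. Hence the number of right vertices in Stage~2 with no neighbor in $A$ is binomial, with mean
\[
\lfloor N_R/2\rfloor\, n^{-u^*}\ge n^{\rho_s-u^*}/7\ge n^{\kappa/2}/7 .
\]
As $v^*\le1$, a Chernoff bound shows that Stage~2 fails with probability $\exp(-n^{\Omega(1)})$.

Condition on a successful Stage~2, and let $P$ be the set of vertices arriving after round $t_R$. No pair meeting $P$ has been revealed. Moreover, $|P\cap L|\ge n^{\lambda_s}/12$ and $|P\cap R|\ge n^{\rho_s}/6$. Lemma~\ref{lem:complete}, with $J=I_{t_R}$ and $\kappa'=\kappa/2$, shows that Stage~3 fails with probability $\exp(-n^{\Omega(1)})$.
\end{proof}

\begin{remark}
For a uniformly random order no advice is needed. Fix $c>\cmin$ and $0<\delta\le c-\cmin$. Whp each side has at least $\ell$ arrivals in the first $\sqrt n$ rounds, so $c(\pi)=\cmin$. If $m>0$, then $t_0\le\sqrt n$, and whp $(\frac12+o(1))n$ left vertices remain after round $t_R$. Thus~\eqref{eq:quarter} holds, and $\A^L$ alone succeeds whp.
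\end{remark}

\subsection{Stage One: Proof of Lemma~\ref{lem:one}}\label{sec:one}

Since $a_t$ is nondecreasing, the acceptance rule gives $|A|<a_{t_0}\ell+1\le\ell+1$. We claim that some $s\le t_0$ satisfies
\begin{equation}\label{eq:s}
|A|\ge a_s\ell,\qquad |L_{t_0}\setminus L_s|\le\ell+1,\qquad \rho_s=\rho_{t_0}.
\end{equation}
If no left vertex is rejected in Stage~1, then $A=L_{t_0}$. The definition of $t_0$ gives $|A|\ge a_{t_0}\ell$, and we take $s=t_0$.

Otherwise, let $s$ be the last round of Stage~1 in which a left vertex is rejected. Then $|I_s|\ge a_s\ell$, and all later left vertices of Stage~1 belong to $A$. This gives the first two parts of~\eqref{eq:s}.

Suppose that the third part fails. Then $s<t_0$ and $\rho_{t_0}<1$, so $|R_{t_0}|>n/2$ by~\eqref{eq:pool}. Let $r<t_0$ be the round of the $\lceil\ell\rceil$-th right arrival, and put $t=\max\{r,s\}<t_0$. We check that $|L_t|\ge a_t\ell$.
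\begin{itemize}
\item If $t=s$, then $|L_t|\ge|I_s|\ge a_s\ell$.
\item If $t=r$ and $\lambda_r=1$, then $K_s=K_r=K(1,1)$. So $a_r=a_s$, and $|L_r|\ge|I_s|\ge a_r\ell$.
\item If $t=r$ and $\lambda_r<1$, then $|L_r|>n/2$.
\end{itemize}
Also $|R_t|\ge\ell$. So a point of $Q_t$ with first coordinate $a_t$ is available at time $t$. This contradicts the minimality of $t_0$, and proves~\eqref{eq:s}. In particular $A\neq\varnothing$.

Put $u_0=\min\{u^*,a_{t_0}\}\in[a_s,a_{t_0}]$. The convex set $Q_s\supseteq Q_{t_0}$ has points with first coordinates $a_s$ and $a_{t_0}$, so it contains a point $(u_0,v_0)$. We have $u^*\le u_0+1/\ell$. Since $v_0\ge m/u_0\ge m/u^*$, we also have $v^*\le v_0+1/\ell$. As $K_s$ is closed downward and contains $(u_0+\kappa,v_0+\kappa)$, it contains $(u^*+\kappa/2,v^*+\kappa/2)$.

Finally, $Q_s\ne\varnothing$ implies $\lambda_s,\rho_s\ge\kappa$. By~\eqref{eq:pool} and~\eqref{eq:s},
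\[
N_L\ge\tfrac12(n^{\lambda_s}-1)-\ell-1\ge n^{\lambda_s}/3,\qquad N_R\ge\tfrac12(n^{\rho_s}-1)\ge n^{\rho_s}/3 .
\]
This proves the lemma. \qed

\subsection{Completing the Set: Proof of Lemma~\ref{lem:complete}}\label{sec:complete}

This is the standard second moment computation, as in~\cite[Section~4]{DKM}, for sides of unequal size. Put $\lambda'=\lambda-v$ and $\rho'=\rho-u$. By assumption, $\lambda',\rho'\ge\kappa'$ and $(\lambda'-\kappa')(\rho'-\kappa')\ge E(\lambda,\rho)$. Hence $\lambda'\rho'\ge E(\lambda,\rho)+\kappa'^2$.

We must add $X'\ell$ left and $Y'\ell$ right vertices to $J$, where $X'=X-u+O(1/\ell)$ and $Y'=Y-v+O(1/\ell)$ lie in $(0,y+1]$. We have
\[
\lambda'X'+\rho'Y'-X'Y'=\lambda'\rho'-(X'-\rho')(Y'-\lambda')=\lambda'\rho'-E(\lambda,\rho)+O(1/\ell)\ge\kappa'^2/2 .
\]
Let $\sigma=\kappa'^2/(8(y+1))$. Then
\begin{equation}\label{eq:corners}
ij/\ell\le(\lambda'-2\sigma)i+(\rho'-2\sigma)j\qquad\text{for }0\le i\le X'\ell,\ 0\le j\le Y'\ell .
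\end{equation}
Indeed, this holds at the four corners of the rectangle, and both sides are affine in each variable.

By a Chernoff bound, with probability $1-\exp(-n^{\Omega(1)})$ the set $P$ contains at least $n^{\lambda'}/24$ left and $n^{\rho'}/24$ right vertices with no neighbor in $J$. Condition on the pairs between $J$ and $P$. From these vertices form $\lfloor n^\sigma/48\rfloor$ disjoint blocks, each with $\lceil n^{\lambda'-\sigma}\rceil$ left and $\lceil n^{\rho'-\sigma}\rceil$ right vertices.

Let $Z$ count the independent sets of shape $(X',Y')$ in one block. Two independent uniform subsets of an $N$-set, of a common size at most $k$, share exactly $i$ elements with probability at most $(k^2/N)^i$. Therefore, by~\eqref{eq:corners},
\[
\frac{\EE Z^2}{(\EE Z)^2}\le\sum_{i\le X'\ell}\ \sum_{j\le Y'\ell}\Bigl(\frac{k^2}{n^{\lambda'-\sigma}}\Bigr)^i\Bigl(\frac{k^2}{n^{\rho'-\sigma}}\Bigr)^j n^{ij/\ell}\le\sum_{i,j\ge0}(k^2n^{-\sigma})^{i+j}\le2 .
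\]
So $\PP[Z>0]\ge\frac12$. The blocks are independent, so all of them fail with probability $\exp(-n^{\Omega(1)})$. \qed

\section{Impossibility Result: Proof of Theorems~\ref{thm:price}\ref{P2} and~\ref{thm:bit}\ref{O2}}\label{sec:imp}

Both statements follow from a description of successful runs.

\begin{proposition}\label{prop:commit}
Fix $\delta>0$, and let $0\le c<xy-\delta$. Run an algorithm with budget $c$ on an order $\pi$. Outside an event of probability $\exp(-\Omega(\ell^2))$, uniformly in $c$, success implies that there are a time $t$ and a point $(u,v)\in K_t$ with
\[
uv\ge xy-c-\delta,\qquad |I_t\cap L|\ge u\ell,\qquad |I_t\cap R|\ge v\ell .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:price}\ref{P2}]
Apply Proposition~\ref{prop:commit} with $\delta/2$ in place of $\delta$. A point as in its conclusion would be available at time $t$, and would satisfy $uv\ge xy-c-\delta/2\ge M(\pi)+\delta/2$. By Definition~\ref{def:price} there is no such point.
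\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bit}\ref{O2}]
Run the algorithm on $\pi'$ and on $\pi''$ with the same graph and seed. Since it is oblivious, it accepts the same subset $B$ of the common prefix in both runs. Apply Proposition~\ref{prop:commit} to each run with $\delta=(xy-c)/2$, and discard the two exceptional events.

Suppose that the run on $\pi'$ succeeds, and take $t$ and $(u,v)$ from the proposition. As $K_t\ne\varnothing$, some left vertex has yet to arrive at time $t$. So all of $R_t$ lies in the prefix, and $|B\cap R|\ge v\ell\ge uv\ell\ge\delta\ell$. Symmetrically, success on $\pi''$ implies $|B\cap L|\ge\delta\ell$.

If both runs succeed, the prefix therefore contains an independent set with at least $\delta\ell$ vertices on each side. This has probability at most $2^{2\lceil\ell\rceil}b^{-\delta^2\ell^2}$. Hence the two success events intersect with probability $\exp(-\Omega(\ell^2))$, which proves the claim.
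\end{proof}

Proposition~\ref{prop:commit} comes from an estimate that we will also use in Section~\ref{sec:exp}. Fix an orientation $(X,Y)$. Let $J_t\subseteq I_t$ consist of the first $\lfloor X\ell\rfloor$ left and the first $\lfloor Y\ell\rfloor$ right vertices accepted by time $t$, taking all the accepted vertices of a side if there are fewer. Let $\F$ be the event that $J_{2n}$ is independent and has exactly $\lfloor X\ell\rfloor$ left and $\lfloor Y\ell\rfloor$ right vertices.

A successful output has more than $x\ell-1$ vertices on one side and more than $y\ell-1$ on the other. So success implies $\F$ for one of the two orientations, and it suffices to treat each orientation separately.

\begin{proposition}\label{prop:key}
Consider an algorithm with budget $c\ge0$, a time $t$, and a point $(u,v)\in[0,X]\times[0,Y]$. If the order is fixed, let $(\lambda,\rho)=(\lambda_t,\rho_t)$. If the algorithm is self-scheduling, let $\lambda=\rho=1$. For $w=(w_1,w_2)\in[u,X]\times[v,Y]$, put
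\[
\Psi(w)=(\rho-w_1)(\lambda-w_2)-(X-\rho)(Y-\lambda)-(w_1w_2-uv-c)_+ .
\]
Then, uniformly in $c,t,u,v$,
\[
\PP[\F\text{ holds and $J_t$ has shape }(u,v)]\le b^{\,\ell^2\max_w\Psi(w)+O(\ell\log\ell)} .
\]
\end{proposition}

There are only $O(n\ell^2)=b^{O(\ell)}$ possibilities for $t$ and the shape of $J_t$. A union bound over them is thus absorbed in the error term.

\subsection{Correlated Random Graph Families: Proof of Proposition~\ref{prop:key}}\label{sec:key}

By conditioning on the seed, we may assume that the algorithm is deterministic. We may also replace $X$ and $Y$ by $\lfloor X\ell\rfloor/\ell$ and $\lfloor Y\ell\rfloor/\ell$, which changes $\Psi$ by $O(1/\ell)$. Let $\mathcal E$ be the event in the statement. Let $P$ be the set of vertices arriving after time $t$ if the order is fixed, and let $P=L\cup R$ otherwise. In both cases $P$ is deterministic, contains $J_{2n}\setminus J_t$, and has at most $n^\lambda$ left and $n^\rho$ right vertices.

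Put $q=\lceil\ell\rceil$. We generate graphs $G_1,\dots,G_q$ from independent coins, each showing ``edge'' with probability $p$. First run the algorithm for $t$ rounds, tossing a \emph{shared} coin for each pair when it is first revealed. These pairs have the same status in all $q$ graphs. Then, for each $i$ and each remaining pair, toss a \emph{private} coin to decide that pair in $G_i$.

Each $G_i$ has law $\Gb$, and the first $t$ rounds are the same on all of them. Given these rounds, the graphs are independent and identically distributed. Writing $\mathcal E_i$ for the event $\mathcal E$ on $G_i$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\PP[\mathcal E]^q\le\PP[\mathcal E_1\cap\dots\cap\mathcal E_q].
\end{equation}

\paragraph{The probability of one tuple} Fix a set $H_0$ of shape $(u,v)$ and sets $H_1,\dots,H_q$ of shape $(X,Y)$, with $H_0\subseteq H_i\subseteq H_0\cup P$. Say that this tuple is \emph{realized} if, for every $i\ge1$, the run on $G_i$ has $J_t=H_0$ and $J_{2n}=H_i$, and $H_i$ is independent in $G_i$. If all the $\mathcal E_i$ hold, some tuple is realized. Put
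\[
W_i=H_i\cap(H_0\cup\dots\cup H_{i-1}),
\]
and let $w^i\in[u,X]\times[v,Y]$ be its shape. We claim that the tuple is realized with probability at most $b^{-N}$, where
\begin{equation}\label{eq:N}
N=\ell^2\sum_{i=1}^q\Bigl(XY-w^i_1w^i_2+(w^i_1w^i_2-uv-c)_+\Bigr).
\end{equation}

Call a shared coin \emph{relevant} if its pair lies inside some $H_i$. Call a private coin of $G_i$ relevant if its pair lies inside $H_i$. If the tuple is realized, every relevant coin shows ``non-edge''. To count such coins, assign to each $i\ge1$ the coins that decide the following pairs in $G_i$:
\begin{enumerate}[label=(\roman*)]
\item the pairs inside $H_i$ but not inside $W_i$;
\item the pairs inside $W_i$ but not inside $H_0$ that were not revealed in the first $t$ rounds.
\end{enumerate}
No coin is assigned twice. A private coin of $G_i$ can be assigned only to $i$. A shared coin can be assigned only through (i), and then only to the least $i$ for which $H_i$ contains its pair.

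There are $(XY-w^i_1w^i_2)\ell^2$ pairs of type (i). Next, a pair inside $H_i$ but not inside $H_0$ has an endpoint that arrives after time $t$. If it was revealed by time $t$, it therefore belongs to $S_1\cup\dots\cup S_t$. It also lies inside the output on $G_i$, so the budget allows at most $c\ell^2$ such revealed pairs. Hence there are at least $(w^i_1w^i_2-uv-c)_+\ell^2$ pairs of type (ii).

So if the tuple is realized, at least $\lceil N\rceil$ relevant coins are tossed, and the first $\lceil N\rceil$ of them show ``non-edge''. Whether a coin is relevant is determined before it is tossed. This event thus has probability at most $(1-p)^{N}=b^{-N}$, as claimed.

\paragraph{Summing over tuples} There are $n^{O(\ell)}=b^{O(\ell^2)}$ choices of $H_0$. Given $H_0,\dots,H_{i-1}$, the set $W_i$ consists of $O(\ell)$ vertices from a set of size $O(q\ell)$, so it has $b^{O(\ell\log\ell)}$ choices. Given $W_i$ of shape $w$, the set $H_i\setminus W_i\subseteq P$ has at most $b^{\ell^2(\lambda(X-w_1)+\rho(Y-w_2))}$ choices. Observe that
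\[
\lambda(X-w_1)+\rho(Y-w_2)-(XY-w_1w_2)-(w_1w_2-uv-c)_+=\Psi(w).
\]
Summing $b^{-N}$ over $H_q,H_{q-1},\dots,H_0$ in turn, we obtain
\[
\PP[\mathcal E_1\cap\dots\cap\mathcal E_q]\le b^{O(\ell^2)}\Bigl(b^{\,\ell^2\max_w\Psi(w)+O(\ell\log\ell)}\Bigr)^q .
\]
Combine this with~\eqref{eq:jensen} and take $q$-th roots. \qed

\subsection{The Shape of a Successful Run: Proof of Proposition~\ref{prop:commit}}

Fix an orientation. Put $m=xy-c-\delta/2>\delta/2$ and $\kappa=\delta/(4y)$. On $\F$, there is a first time $t$ at which the shape $(u,v)$ of $J_t$ satisfies $uv\ge m$. Since $u,v\le y$, at that time
\begin{equation}\label{eq:cross}
u,v\ge\kappa,\qquad uv+c\le m+\frac{y}{\ell}+c\le xy-\frac\delta4,\qquad (u-\kappa)(v-\kappa)\ge m-2y\kappa=xy-c-\delta .
\end{equation}
If $(u-\kappa,v-\kappa)\in K_t$, this point satisfies the conclusion of the proposition. So fix $t$ and $(u,v)$ satisfying~\eqref{eq:cross} with $(u-\kappa,v-\kappa)\notin K_t$. By Proposition~\ref{prop:key} and the union bound, it suffices to bound $\Psi$ from above by a negative constant.

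Write $(\lambda,\rho)=(\lambda_t,\rho_t)$ and $E'=(X-\rho)(Y-\lambda)\ge E(\lambda,\rho)\ge D$. Let $w\in[u,X]\times[v,Y]$.

\begin{enumerate}[label=\textbf{Case \arabic*:},wide]
\item $w_1\le\rho$ and $w_2\le\lambda$. Then $(u-\kappa,v-\kappa)$ lies in $[0,\rho]\times[0,\lambda]$ but not in $K_t$. Therefore
\[
E'>(\rho-u+\kappa)(\lambda-v+\kappa)\ge(\rho-w_1)(\lambda-w_2)+\kappa^2,
\]
and $\Psi(w)\le-\kappa^2$.

\item Exactly one of $w_1>\rho$ and $w_2>\lambda$ holds. Then $(\rho-w_1)(\lambda-w_2)\le0$, and $\Psi(w)\le-D$.

\item $w_1>\rho$ and $w_2>\lambda$. Put $d=\max\{X-w_1,Y-w_2\}$. Since $X-\rho$ and $Y-\lambda$ are at least $\epsilon$,
\[
E'-(w_1-\rho)(w_2-\lambda)\ge\max\{(X-w_1)(Y-\lambda),\ (Y-w_2)(X-\rho)\}\ge\epsilon d .
\]
Also $w_1w_2\ge xy-2yd$. Using~\eqref{eq:cross} and $\epsilon\le2y$, we get
\[
\Psi(w)\le-\epsilon d-\Bigl(\frac\delta4-2yd\Bigr)_+\le-\epsilon d-\frac{\epsilon}{2y}\Bigl(\frac\delta4-2yd\Bigr)=-\frac{\epsilon\delta}{8y}.
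\]
\end{enumerate}
The three bounds do not depend on $c$, $\pi$, $t$ or $(u,v)$, which completes the proof. \qed

\section{Success Probabilities: Proof of Theorem~\ref{thm:exponent}}\label{sec:exp}

For $0<c<\cmin$, the function in~\eqref{eq:g} satisfies
\begin{equation}\label{eq:gvar}
g(c)=\max\{\xi\zeta:\ 0\le\xi\le\epsilon,\ 0\le\zeta\le\eta,\ \sqrt\xi+\sqrt\zeta\le\sqrt c\}\in(0,D).
\end{equation}
The maximum is attained at $\xi=\zeta=c/4$ if $c\le4\epsilon$, and at $\xi=\epsilon$, $\zeta=(\sqrt c-\sqrt\epsilon)^2$ otherwise. In both cases $0<\xi\le\zeta$.

Since $P_c(\pi_{\rm alt})\le P^*_c$ and $\min_\pi P_c(\pi)\le P_c(\pi_{\rm seq})$, it suffices in each part of the theorem to bound the larger quantity from above and the smaller from below.

\subsection{Upper Bounds}

Fix an orientation $(X,Y)$. We use Proposition~\ref{prop:key} with $\lambda=\rho=1$. This is also allowed for a fixed order, which is a special case of self-scheduling. Thus
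\[
\Psi(w)=(1-w_1)(1-w_2)-D-(w_1w_2-uv-c)_+ .
\]

\paragraph{Self-scheduling algorithms} Write $g=g(c)$. While the shape $(u,v)$ of $J_t$ lies in $[0,1)^2$ and has $(1-u)(1-v)>g$, both factors exceed $g>1/\ell$. The next accepted vertex then keeps the shape in $[0,1)^2$, and lowers the product by at most $1/\ell$. On $\F$ the shape eventually leaves $[0,1)^2$. So at some time it satisfies $u,v<1$ and
\[
g-1/\ell\le(1-u)(1-v)\le g .
\]
By~\eqref{eq:CS}, such a shape has $uv\le(1-\sqrt g)^2+o(1)$. It remains to show that $\Psi(w)\le g-D+o(1)$ for these shapes.

This is clear if $(1-w_1)(1-w_2)\le g$. Otherwise $w_1,w_2>1$, because $w_1\ge u$ and $w_2\ge v$. Write these two coordinates as $1+\xi$ and $1+\zeta$, in the order for which $\xi\le\epsilon$ and $\zeta\le\eta$. Then $\xi\zeta>g$.

For any $g'\in(g,\xi\zeta]$, scale $(\xi,\zeta)$ down to a point $(\xi',\zeta')$ with product $g'$. By~\eqref{eq:gvar},
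\[
c<(\sqrt{\xi'}+\sqrt{\zeta'})^2\le\xi+\zeta+2\sqrt{g'} .
\]
Letting $g'\downarrow g$ gives $\xi+\zeta+2\sqrt g\ge c$. Consequently,
\[
w_1w_2-uv-c\ge(1+\xi)(1+\zeta)-(1-\sqrt g)^2-c-o(1)\ge\xi\zeta-g-o(1).
\]
So $\Psi(w)\le g-D+o(1)$, and $P^*_c\le b^{-(D-g+o(1))\ell^2}$.

\paragraph{The sequential order} Under $\pi_{\rm seq}$, the event $\F$ forces $J_n$ to have shape $(\lfloor X\ell\rfloor/\ell,0)$. Take $t=n$. Then $w_1=X+O(1/\ell)$, and
\[
\Psi(w)=-(X-1)(Y-w_2)-(Xw_2-c)_++O(1/\ell).
\]
The main term is largest at $w_2=c/X$, where it equals $-(1-1/X)(xy-c)$. Since $X\ge1+\epsilon$, this is at most $-\frac{\epsilon}{1+\epsilon}(\cmax-c)$, as required.

\subsection{Lower Bounds}

In both cases we spend the budget on a smaller independent set, using only half of each side. We then enlarge it one vertex at a time without further queries.

For each missing vertex we use a new batch of $N=\lfloor n/(2k)\rfloor$ vertices of the required side, none of which lies in a queried pair. We accept the first vertex of the batch that has no neighbor in the current set. If the current set has $h\ge\ell$ vertices on the opposite side, then $Nb^{-h}\le1$. Given the past, the batch therefore succeeds with probability
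\begin{equation}\label{eq:batch}
1-(1-b^{-h})^N\ge\tfrac12Nb^{-h}\ge b^{-(h-\ell)-O(\log\ell)} .
\end{equation}

\paragraph{The alternating order} Fix $\theta\in(0,1)$, and let $(\xi,\zeta)$ be $\theta$ times the maximizer in~\eqref{eq:gvar}. Then $0<\xi\le\zeta$, $\xi<\epsilon$, $\zeta<\eta$, and $(\sqrt\xi+\sqrt\zeta)^2<c$.

Consider the problem with parameters $\epsilon'=\xi$ and $\gamma'=(1+\xi)/(2+\xi+\zeta)$ on the first $\lfloor n/2\rfloor$ vertices of each side. These parameters are admissible because $\xi\zeta<1$. For this problem the alternating order has price $(\sqrt\xi+\sqrt\zeta)^2$. So the algorithm of Section~\ref{sec:ach}, with budget $c$, finds whp an independent set with sides of sizes $(1+\xi)\ell+O(1)$ and $(1+\zeta)\ell+O(1)$.

The remaining arrivals contain $k$ consecutive intervals, each with $N$ vertices of each side. Use one interval for each missing vertex, until the two sides have sizes $k_1$ and $k_2$. If the current side sizes are $i$ and $j$, then the quantity $h-\ell$ in~\eqref{eq:batch} is exactly the increment of $(i-\ell)(j-\ell)$. The exponents telescope, and all the batches succeed with probability at least
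\[
b^{-(\epsilon\eta-\xi\zeta)\ell^2-O(\ell\log\ell)}=b^{-(D-\theta^2g(c)+o(1))\ell^2}.
\]
Letting $\theta\uparrow1$ completes the proof of~\ref{E1}.

\paragraph{An arbitrary order} Let $L'$ and $R'$ be the first $\lfloor n/2\rfloor$ arrivals of each side. By symmetry, assume that the last vertex of $L'$ precedes the last vertex of $R'$. In round one, query $L'\times R'$. By Lemma~\ref{lem:complete}, with $J=\varnothing$, $\lambda=\rho=1$ and $\kappa'=1-\sqrt D$, whp $L'\cup R'$ contains an independent set with $k_1$ left and $k_2$ right vertices.

Accept its left vertices and $j=\lfloor c\ell^2/k_1\rfloor\le k_2$ of its right vertices. This costs $k_1j\le c\ell^2$. All of $R\setminus R'$ arrives afterwards, and we use it for $k_2-j$ batches. By~\eqref{eq:batch}, they all succeed with probability at least
\[
b^{-(k_1-\ell)(k_2-j)-O(\ell\log\ell)}=b^{-(\epsilon(y-c/x)+o(1))\ell^2}=b^{-(\frac{\epsilon}{1+\epsilon}(\cmax-c)+o(1))\ell^2},
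\]
uniformly in the order. This completes the proof of~\ref{E2}. \qed

\begin{thebibliography}{DKMMW26}

\bibitem[BE76]{BE} B.~Bollob\'as and P.~Erd\H{o}s. Cliques in random graphs. \emph{Math. Proc. Cambridge Philos. Soc.} 80 (1976), 419--427.

\bibitem[BKKR14]{BKKR} H.-J.~B\"ockenhauer, D.~Komm, R.~Kr\'alovi\v{c} and P.~Rossmanith. The online knapsack problem: advice and randomization. \emph{Theoret. Comput. Sci.} 527 (2014), 61--72.

\bibitem[DDKM\c{S}26]{DDKMS} A.~Dhawan, N.~U.~Dinh, E.~C.~K{\i}z{\i}lda\u{g}, N.~Maitra and B.~A.~\c{S}ahin. Algorithmic phase transition for large independent sets in dense hypergraphs. arXiv:2605.05618, 2026.

\bibitem[DKM25]{DKM} A.~Dhawan, E.~C.~K{\i}z{\i}lda\u{g} and N.~Maitra. Sharp online hardness for large balanced independent sets. arXiv:2508.20785, 2025.

\bibitem[DKMMW26]{DKMMW} A.~Dhawan, E.~C.~K{\i}z{\i}lda\u{g}, N.~Maitra, C.~Mao and T.~L.~H.~Wee. Half-optimal induced matchings in random graphs: online and low-degree algorithms. arXiv:2610.40369, 2026.

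\bibitem[FGNRT20]{FGNRT} U.~Feige, D.~Gamarnik, J.~Neeman, M.~Z.~R\'acz and P.~Tetali. Finding cliques using few probes. \emph{Random Structures Algorithms} 56 (2020), 142--153.

\bibitem[GKPX23]{GKPX} D.~Gamarnik, E.~C.~K{\i}z{\i}lda\u{g}, W.~Perkins and C.~Xu. Geometric barriers for stable and online algorithms for discrepancy minimization. \emph{Proc. COLT} (2023), 3231--3263.

\bibitem[GKW25]{GKW} D.~Gamarnik, E.~C.~K{\i}z{\i}lda\u{g} and L.~Warnke. Optimal hardness of online algorithms for large independent sets. arXiv:2504.11450, 2025.

\bibitem[GM75]{GM} G.~R.~Grimmett and C.~J.~H.~McDiarmid. On colouring random graphs. \emph{Math. Proc. Cambridge Philos. Soc.} 77 (1975), 313--324.

\bibitem[GRS26]{GRS} D.~Gamarnik, M.~Z.~R\'acz and G.~Schoenbach. Optimal hardness of online algorithms for large common induced subgraphs. arXiv:2605.03893, 2026.

\bibitem[GS17]{GS} D.~Gamarnik and M.~Sudan. Limits of local algorithms over sparse random graphs. \emph{Ann. Probab.} 45 (2017), 2353--2376.

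\bibitem[Kar76]{Karp} R.~M.~Karp. The probabilistic analysis of some combinatorial search algorithms. In \emph{Algorithms and Complexity: New Directions and Recent Results}, Academic Press, 1976.

\bibitem[PW24]{PW} W.~Perkins and Y.~Wang. On the hardness of finding balanced independent sets in random bipartite graphs. \emph{Proc. SODA} (2024), 2376--2397.

\bibitem[RV17]{RV} M.~Rahman and B.~Vir\'ag. Local algorithms for independent sets are half-optimal. \emph{Ann. Probab.} 45 (2017), 1543--1577.

\bibitem[Wei22]{Wein} A.~S.~Wein. Optimal low-degree hardness of maximum independent set. \emph{Math. Stat. Learn.} 4 (2022), 221--251.

\end{thebibliography}

\end{document}
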